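# Fair Decisions for Many Groups: Exactly Optimal Classification Under Relaxed Sufficiency

Claude

*Autonomous unpublished manuscript*

## Abstract

A binary classifier satisfies sufficiency when its positive predictive value (PPV) and false omission rate (FOR) agree across protected groups. Benger and Ligett (2026) computed the optimal such classifier from finite group-calibrated scores. With many groups, equality may be unattainable, and they left open how to proceed when gaps must be allowed. We solve this problem exactly, for any number $G$ of groups and any tolerances on the two gaps. We describe the attainable gaps in closed form and give a polynomial-time algorithm for the loss-minimizing classifier. For fixed $G$, its operation count is nearly linear in the number of score values. It solves equations of degree at most $2G$, and we show that the optimal PPV can have algebraic degree $2G-2$. We then obtain an exact polynomial-time algorithm for any fixed numbers of decisions and labels, with an optional penalty for deviating from separation. Neither number can be left unbounded unless P = NP. In particular, with many decisions the problem is NP-hard already for three groups, a binary label and exact sufficiency.

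## 1. Introduction and Related Work

Many decisions are made by estimating the probability of an outcome and comparing it with a threshold. When the decisions concern people, they may also have to meet a statistical fairness criterion: independence, separation or sufficiency (Barocas et al., 2023). Sufficiency asks that a decision carry the same information about the outcome in every group. Group-calibrated scores have this property, but decisions obtained by thresholding them usually do not (Chouldechova, 2017).

Several methods restore it. Canetti et al. (2019) allow deferrals, Zeng et al. (2022) equalize the PPV alone, and Baumann et al. (2022) treat scores with positive densities. The closest work is that of Benger and Ligett (2026). For finite scores, they describe each group's region of feasible (PPV, FOR) pairs and optimize along the boundary of the regions' intersection. They present the method for two groups and note that it extends to more. They also point out that the intersection can then be empty, and propose the study of nonzero PPV and FOR gaps as future work.

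Allowing gaps changes the problem, since each group now has its own pair. For separation, the analogous relaxation is a linear program (Cruz and Hardt, 2024). For sufficiency it is nonconvex, but it becomes linear once one fixes the intervals in which the predictive values must lie. Celis et al. (2019) use this fact for ratio constraints, searching a grid of intervals at the cost of an extra constraint violation. Jiang and Dobriban (2025) reduce additive constraints to linear programs and an outer search over the intervals' centers. We borrow this reduction. Hsu et al. (2022) handle many output bins by mixed-integer programming, and Wilms and Heitz (2026) characterize Pareto-optimal rules for a single fairness score. To our knowledge, no exact polynomial-time algorithm was known for simultaneous nonzero tolerances on PPV and FOR.

**Our contributions.** We extend the exact solution of Benger and Ligett to all tolerances. We first determine which gaps are attainable (Theorem 3.1). We then use a hidden convexity to locate the optimal intervals (Theorem 4.3), which gives our main result, an exact algorithm for the optimal classifier (Theorem 4.4). Quadratic equations suffice at zero tolerance, whereas positive tolerances can require degree $2G-2$ (Theorem 4.5). Finally, we solve the problem for any fixed numbers of decisions and labels (Theorem 5.1) and show that both restrictions are needed (Theorem 5.2). Okati et al. (2023) proved hardness for a related problem of deterministically merging score bins; our hardness results allow arbitrary randomization.

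## 2. Preliminaries

Let $Y$ be a binary target and let $A\in[G]$ denote the group, with weights $w^a:=P(A=a)>0$. The score $S$ is finite-valued, and its distribution in each group is known.

**Definition 2.1 (Group-calibration).** $S$ is *group-calibrated* if $P(Y=1\mid S=s,A=a)=s$ whenever the conditioning event has positive probability.

We assume this throughout. Group $a$ has $m^a>1$ scores $s^a_1>\dots>s^a_{m^a}$ and base rate $\pi^a:=\mathbb E[S\mid a]$. Put $N:=\sum_a m^a$, and let $\pi_{\min},\pi_{\max}$ be the extreme base rates. For a randomized binary classifier $R=R(S,A)$, write
$$\mu^a:=P(R=1\mid a),\qquad t^a:=P(R=1,Y=1\mid a).$$

**Definition 2.2 (Feasibility).** $R$ *attains* $(p,q)\in[\pi^a,1]\times[0,\pi^a]$ in group $a$ if $t^a=\mu^ap$ and $\pi^a-t^a=(1-\mu^a)q$. The *feasible region* $\mathcal C^a$ is the set of pairs attained by some classifier.

If $0<\mu^a<1$, then $p$ and $q$ are the group's PPV and FOR. The convention $q\le\pi^a\le p$ and the treatment of constant rules follow Benger and Ligett (2026, Section 3 and Appendix D). Section 5 dispenses with this convention.

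**Definition 2.3 (Relaxed sufficiency).** For $\varepsilon,\delta\ge0$, $R$ is *$(\varepsilon,\delta)$-sufficient* if it attains pairs $(p^a,q^a)$ with $|p^a-p^b|\le\varepsilon$ and $|q^a-q^b|\le\delta$ for all groups $a,b$.

## 3. Feasibility with Tolerances

### 3.1 Geometry of a Single Group

We first put the single-group analysis of Benger and Ligett (2026, Theorems 3.3 and 3.4) in the form we need. Omit the group index and set
$$c_k:=\mathbb E(S-s_k)_+,\qquad d_k:=\mathbb E(s_k-S)_+=c_k+s_k-\pi .$$
Every classifier satisfies $t-s_k\mu=\mathbb E[R(S-s_k)]\le c_k$. Equality holds for a *soft threshold* at $s_k$, which selects all higher scores and no lower ones. We count constant rules as soft thresholds. The largest $t$ at selection rate $\mu$ is therefore the concave function
$$T(\mu):=\min_k\,(s_k\mu+c_k).$$
Mixing a soft threshold with an independent coin of bias $\mu$ realizes every $t\in[\pi\mu,T(\mu)]$.

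Suppose $x:=p-\pi$ and $y:=\pi-q$ are positive. The selection rate must be $\mu=y/(x+y)$, and $\mu p\le T(\mu)$ becomes $xy\le c_kx+d_ky$ for all $k$. A violation forces $x>d_k$ and $y>c_k$, and is then equivalent to $(x-d_k)(y-c_k)>c_kd_k$. Pairs with $xy=0$ are attained by constant rules. Hence $\mathcal C=\mathcal D\cap([\pi,1]\times[0,\pi])$, where
$$\mathcal D:=\{(p,q)\in\mathbb R^2:(p-\pi-d_k)_+(\pi-q-c_k)_+\le c_kd_k\text{ for all }k\}.\tag{1}$$
The set $\mathcal D$ is *monotone*: decreasing $p$ or increasing $q$ preserves membership. Membership is also unaffected by *clipping* a pair to $(\max\{p,\pi\},\min\{q,\pi\})$.

The boundary $\Gamma$ of $\mathcal D$ consists of the ray $\{\pi\}\times(-\infty,s_m]$, the soft-threshold pairs
$$\Big(\frac{T(\mu)}{\mu},\ \frac{\pi-T(\mu)}{1-\mu}\Big)\qquad\text{as $\mu$ decreases from $1$ to $0$},$$
and the ray $[s_1,\infty)\times\{\pi\}$. The rays correspond to $\mu=1$ and $\mu=0$. By concavity of $T$, both coordinates are nondecreasing along $\Gamma$, so we can parametrize it by $\sigma:=p+q$.

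Between the rays there is one segment or hyperbolic arc for each score $s_k$, on which
$$\mu=\frac{c_k}{p-s_k}\quad(k>1),\qquad 1-\mu=\frac{d_k}{s_k-q}\quad(k<m).\tag{2}$$
The $m+1$ *vertices* at which the pieces meet correspond to hard thresholds.

### 3.2 The Attainable Gaps

Monotonicity reduces feasibility for all groups to a test at one point.

**Theorem 3.1.** *An $(\varepsilon,\delta)$-sufficient classifier exists if and only if, for all $a$ and $k$,*
$$(\alpha^a_k-\varepsilon)_+(\beta^a_k-\delta)_+\le c^a_kd^a_k,\tag{3}$$
*where $\alpha^a_k:=\pi_{\max}-\pi^a-d^a_k$ and $\beta^a_k:=\pi^a-\pi_{\min}-c^a_k$. In particular, the smallest attainable common tolerance $\varepsilon=\delta$ is*
$$\frac12\max_{a,k}\Big(\alpha^a_k+\beta^a_k-\sqrt{(\alpha^a_k-\beta^a_k)^2+4c^a_kd^a_k}\Big)_+.$$

*Proof.* Condition (3) says that $(\pi_{\max}-\varepsilon,\pi_{\min}+\delta)$ lies in every $\mathcal D^a$. Any $(\varepsilon,\delta)$-sufficient classifier has $p^a\ge\pi_{\max}-\varepsilon$ and $q^a\le\pi_{\min}+\delta$, so monotonicity gives (3). Conversely, clipping this point in each group gives feasible pairs in $[\pi_{\max}-\varepsilon,\pi_{\max}]\times[\pi_{\min},\pi_{\min}+\delta]$. The formula follows by taking the smaller root of each quadratic in (3). ∎

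For example, take three groups whose scores are uniform on $\{0.1,0.3\}$, $\{0.3,0.7\}$ and $\{0.7,0.9\}$. The minimal attainable tolerance pairs are $(0.1,0.1)$, $(0.3,0)$ and $(0,0.3)$.

The classifier in the proof may be constant on some groups. By the same argument, one with $q^a<\pi^a<p^a$ in every group exists exactly when the clipped pairs all remain feasible after a common shift by $(\eta,-\eta)$, for some $\eta>0$.

## 4. Loss Minimization Under Relaxed Sufficiency

Let false positives cost $\ell_{10}\ge0$ and false negatives cost $\ell_{01}\ge0$, not both zero. With $\tau:=\ell_{10}/(\ell_{01}+\ell_{10})$, the expected loss is
$$L=\ell_{01}P(Y=1)-(\ell_{01}+\ell_{10})\sum_aw^a(t^a-\tau\mu^a).$$
We call $t^a-\tau\mu^a$ the *gain* of group $a$. At a pair $(p,q)$ it equals
$$\gamma^a(p,q):=\mu(p-\tau)=\pi^a-\tau+(1-\mu)(\tau-q),\qquad \mu=\frac{\pi^a-q}{p-q}.\tag{4}$$
The pair $(\pi^a,\pi^a)$ allows any selection rate, and we assign it the best gain, $(\pi^a-\tau)_+$.

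Along $\Gamma^a$ the gain is $T^a(\mu)-\tau\mu$. It is thus nondecreasing up to the *Bayes vertex*, which represents the rule $\mathbf 1\{S>\tau\}$, and nondecreasing afterwards.

### 4.1 Windows

For $(u,v)$ in the box $\mathcal B:=[\pi_{\max},1]\times[0,\pi_{\min}]$, define the *window*
$$W(u,v):=[u-\varepsilon,u]\times[v,v+\delta].$$
A classifier is $(\varepsilon,\delta)$-sufficient exactly when it attains pairs in a common window: take $u=\max_ap^a$ and $v=\min_aq^a$. Clipping maps a window into itself, so the windows that meet every $\mathcal C^a$ are indexed by
$$\Omega:=\{(u,v)\in\mathcal B:(u-\varepsilon,v+\delta)\in\mathcal D^a\text{ for all }a\}.$$
Our task is to maximize
$$F(u,v):=\sum_aw^aF^a(u,v),\qquad F^a(u,v):=\max_{W(u,v)\cap\mathcal C^a}\gamma^a,$$
with $F:=-\infty$ outside $\Omega$.

The inner maximum is explicit. Define the *preferred corner* of the window to be $(u,v)$ if $v\le\tau\le u$, $(u,v+\delta)$ if $u<\tau$, and $(u-\varepsilon,v)$ if $v>\tau$.

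**Proposition 4.1.** *Let $(u,v)\in\Omega$. If the preferred corner lies in $\mathcal D^a$, its clipped version attains $F^a(u,v)$. Otherwise $W(u,v)\cap\Gamma^a$ is a nonempty arc, and $F^a(u,v)$ is attained at the point of this arc nearest, along $\Gamma^a$, to the Bayes vertex.*

See Appendix A for the proof.

### 4.2 Location of the Optimal Window

Call $(u,v)$ *regular* if no corner of $W(u,v)$ lies on any $\Gamma^a$. The other points form $4G$ translates of the curves $\Gamma^a$, which we call *contact curves*. Away from these curves, $u$ and $v$ interact only through the groups at the preferred corner.

**Proposition 4.2.** *Let $\mathcal R\subseteq\mathcal B\cap\{v\le\tau\le u\}$ be an axis-parallel rectangle of regular points. Either $\mathcal R$ is disjoint from $\Omega$, or $\mathcal R\subseteq\Omega$ and, on $\mathcal R$,*
$$F(u,v)=\sum_{a\in I}w^a\gamma^a(u,v)+f(u)+g(v)$$
*for some set of groups $I$ and functions $f,g$. In the latter case, $F(u',v)-F(u,v)$ is nonincreasing in $v$ whenever $u'>u$.*

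Letting $(p,q)$ range over the vertices of all the curves $\Gamma^a$, define two sets of size $O(N)$:
$$U:=\{\tau,1\}\cup\bigcup\{p,\,p+\varepsilon\},\qquad V:=\{\tau,0\}\cup\bigcup\{q,\,q-\delta\}.$$
Raising $u$ helps groups held at the upper PPV bound and hurts those held at the lower one. One might expect an optimum where the two effects balance. However, on a rectangle as above, both kinds of terms are convex in $1/(u-\tau)$ between consecutive points of $U$. This leads to the following result.

**Theorem 4.3.** *If $\Omega\ne\varnothing$, then $F$ has a maximizer that lies on a contact curve, or lies in $U\times V$ and satisfies $v\le\tau\le u$.*

Both statements are proved in Appendix B.

### 4.3 The Algorithm

The contact curves can be traced piece by piece. The grid $U\times V$ has quadratic size, but the last assertion of Proposition 4.2 lets us skip most of it.

> **Algorithm 1. Window Search.**
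>
> **Input:** scores, their group-wise probabilities, group weights, $\varepsilon$, $\delta$, $\tau$.
>
> 1. If (3) fails, report infeasibility.
> 2. Cut the contact curves into arcs on which $F$ has a single formula. Evaluate $F$ at the cut points and at the critical points of each arc.
> 3. Take the points of $U\times V$ in $\mathcal B\cap\{v\le\tau\le u\}$. Recursively quarter this grid until each block is a single point or spans a rectangle of regular points. Maximize $F$ on each block by matrix searching.
> 4. For the best window found, choose each group's pair by Proposition 4.1 and realize it as in Section 3.1.

**Theorem 4.4 (Main theorem).** *For every $G$ and all $\varepsilon,\delta\ge0$, Algorithm 1 returns an $(\varepsilon,\delta)$-sufficient classifier of minimum loss, or correctly reports that none exists. In this classifier, all groups that do not use a soft threshold share one (PPV, FOR) pair.*

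*The algorithm uses $O(G^2N\log^2N)$ arithmetic operations and square roots, and maximizes $O(GN)$ univariate rational functions of degree at most $G+1$ over intervals. On rational input, it computes the exact answer, in real algebraic numbers, in time polynomial in the input length.*

Appendix C contains the proof. The critical points in step 2 solve equations of degree at most $2G$. When $\varepsilon=\delta=0$, all groups share one pair and these equations are quadratic, as in Benger and Ligett (2026). For positive tolerances, the degree bound is nearly attained.

**Theorem 4.5.** *For every $G\ge3$, there is a rational instance with $0$–$1$ loss, $\varepsilon=\delta=1/20$ and at most three scores per group, in which every optimal classifier gives group $1$ a PPV of algebraic degree exactly $2G-2$.*

The construction is in Appendix D.

## 5. More Decisions, More Labels, and Deviation from Separation

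Now let $R$ take $K$ values and $Y$ take $M$ values, each label having positive probability. A score is a probability vector $s$, and calibration means $P(Y=y\mid S=s,a)=s_y$. A group may have a single score.

For $\boldsymbol\varepsilon\in[0,1]^K$, call $R$ *$\boldsymbol\varepsilon$-sufficient* if
$$|P(y\mid r,a)-P(y\mid r,b)|\le\varepsilon_r$$
for all $r,y$ and all groups $a,b$ that receive decision $r$ with positive probability. No order is imposed on the predictive values. The loss $\ell(r,y)$ is arbitrary. We also include the second objective studied by Benger and Ligett (2026),
$$\Delta_{\rm sep}(R):=\mathbb E_{A,Y}\,\mathrm{TV}\big(P(R\mid A,Y),P(R\mid Y)\big).$$

**Theorem 5.1.** *Fix $K$ and $M$. Given a rational instance with any number of groups, tolerances $\boldsymbol\varepsilon$ and a weight $\nu\ge0$, one can decide in polynomial time whether an $\boldsymbol\varepsilon$-sufficient classifier exists. If so, one can compute in polynomial time one that exactly minimizes $\mathbb E\,\ell(R,Y)+\nu\Delta_{\rm sep}(R)$.*

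The proof, in Appendix E, uses the fact that the groups interact through a bounded number of real parameters. The exponent depends on $K$ and $M$, and polynomial dependence on either is impossible unless P = NP.

**Theorem 5.2.** *It is NP-hard to decide whether some $\boldsymbol\varepsilon$-sufficient classifier has loss at most a given rational number, in each of these settings:*

1. *$M=2$, $G=3$ and $\boldsymbol\varepsilon=0$, with $K$ part of the input;*
2. *$K=2$, with $M$, $G$ and $\boldsymbol\varepsilon$ part of the input.*

The reductions are in Appendix F.

## 6. Conclusion

When predictive values cannot be equalized, both the smallest attainable gaps and the best classifier within prescribed gaps can be computed exactly. The optimal binary rule remains simple: every group uses a soft threshold or attains one shared pair of predictive values. Exact optimization stays polynomial for bounded numbers of decisions and labels, however many groups there are.

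Our results assume known, group-calibrated score distributions, and Theorem 5.1 is a complexity result rather than a practical method. The complexity of exact sufficiency with two groups, a binary label and many decisions is not settled here.

## A. Proof of Proposition 4.1

Omit the group index. We first show that the clipped preferred corner maximizes $\gamma$ over all of $W\cap([\pi,1]\times[0,\pi])$, feasible or not.

If $v\le\tau\le u$, then (4) gives
$$\gamma\le\min\{\mu(u-\tau),\ \pi-\tau+(1-\mu)(\tau-v)\}.$$
The first term is nondecreasing in $\mu$ and the second is nonincreasing. Both equal $\gamma(u,v)$ at the selection rate of $(u,v)$, which proves the claim in this case.

For the other cases, note that $\mu$ is nonincreasing in both $p$ and $q$. By the two expressions in (4), $\gamma$ is nondecreasing in both coordinates where $p<\tau$, and nonincreasing in both where $q>\tau$. Our value at $(\pi,\pi)$ respects these monotonicities. This proves the claim, and with it the first assertion.

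Now suppose the preferred corner $(\hat p,\hat q)$ is outside $\mathcal D$. Then $\hat q<\pi<\hat p$, and the corresponding values satisfy $0<\hat\mu<1$ and $\hat t:=\hat\mu\hat p>T(\hat\mu)$. In the variables $(\mu,t)$, the gain is linear, and so are the window constraints:
$$\max\{\pi,u-\varepsilon\}\mu\le t\le u\mu,\qquad v(1-\mu)\le\pi-t\le\min\{\pi,v+\delta\}(1-\mu).\tag{5}$$
From any feasible $(\mu,t)$, move along the segment towards $(\hat\mu,\hat t)$, stopping at the last point with $t\le T(\mu)$. This preserves (5) and does not decrease the gain.

Later points of the segment have pairs in $W\setminus\mathcal D$. Take a limit point of these pairs as we approach the stopping point. It is attained at the stopping point, so it lies in $\mathcal D$ and hence in $W\cap\Gamma$. It therefore suffices to maximize over $W\cap\Gamma$. This set is an arc because $\Gamma$ is monotone, and unimodality of the gain along $\Gamma$ finishes the proof. ∎

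**The endpoints of the arc.** Let the arc be $[\sigma_-,\sigma_+]$, let $\varphi(\sigma)$ be the gain along $\Gamma$, and let $\sigma_*$ be the Bayes vertex. In the second case of the proposition,
$$F^a=\varphi(\max\{\sigma_-,\sigma_*\})+\varphi(\min\{\sigma_+,\sigma_*\})-\varphi(\sigma_*).\tag{6}$$
Two corners of the window decide which constraint determines each endpoint:

| Endpoint | Corner | Corner outside $\mathcal D$ | Corner interior to $\mathcal D$ |
|---|---|---|---|
| $\sigma_-$ | $(u-\varepsilon,v)$ | $p\ge u-\varepsilon$ | $q\ge v$ |
| $\sigma_+$ | $(u,v+\delta)$ | $q\le v+\delta$ | $p\le u$ |

Indeed, if $(u-\varepsilon,v)\notin\mathcal D$, monotonicity shows that every point of $\Gamma$ with $p\ge u-\varepsilon$ has $q>v$. If this corner is interior to $\mathcal D$, so is every point with $p\le u-\varepsilon$ and $q\ge v$. Every point of $\Gamma$ with $q\ge v$ then has $p>u-\varepsilon$. The second row follows in the same way. If a listed corner lies on $\Gamma$, it is itself the endpoint.

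## B. Proofs of Proposition 4.2 and Theorem 4.3

*Proof of Proposition 4.2.* Since $\mathcal R$ is connected and regular, each corner of the window stays interior to $\mathcal D^a$ throughout $\mathcal R$, or stays outside it. In particular, membership in $\Omega$ is constant on $\mathcal R$.

Suppose $\mathcal R\subseteq\Omega$, and let $I$ be the set of groups with $(u,v)\in\mathcal D^a$. For these groups, $F^a=\gamma^a(u,v)$. For the others, the table shows that each term in (6) depends on at most one of $u,v$. This gives the decomposition. Finally,
$$\partial_u\gamma^a(u,v)=\frac{\pi^a-v}{u-v}\cdot\frac{\tau-v}{u-v}$$
is a product of two nonnegative functions that are nonincreasing in $v$. Integrating in $u$ gives the last assertion. The only possible point with $u=v$ has $u=v=\pi^a=\tau$, where $\gamma^a$ is continuous. ∎

*Proof of Theorem 4.3.* The tuples $(u,v,(\mu^a,t^a)_a)$ satisfying $(u,v)\in\mathcal B$, $0\le\mu^a\le1$, $t^a\le T^a(\mu^a)$ and (5) form a compact set, on which the total gain is continuous. The maximizers of $F$ therefore form a nonempty compact set. Choose one with $u-v$ as large as possible, and suppose it is regular. Then all nearby points of $\mathcal B$ are regular and lie in $\Omega$.

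Replacing $(Y,R,S)$ by $(1-Y,1-R,1-S)$, and exchanging the two costs and the two tolerances, maps $(u,v,\tau)$ to $(1-v,1-u,1-\tau)$. This symmetry preserves $u-v$ and exchanges the roles of $U$ and $V$. It is thus enough to argue about $u$ in each step.

*Step 1: $v\le\tau\le u$.* Suppose $u<\tau$, and take $u'\in(u,\tau)$ with $(u',v)\in\Omega$. Replace each group's optimal pair $(p,q)$ by
$$\big(\max\{p,u'-\varepsilon\},\ \min\{\pi^a,v+\delta\}\big).$$
This pair lies in $W(u',v)$. It is feasible by monotonicity of $\mathcal D^a$ and the definition of $\Omega$. Neither coordinate has decreased, so the gain has not decreased, by Appendix A. Hence $(u',v)$ is also a maximizer, a contradiction.

*Step 2: $(u,v)\in U\times V$.* Suppose $u\notin U$. Since $\pi_{\max},\tau,1\in U$, we have $\max\{\pi_{\max},\tau\}<u<1$. Neither $u$ nor $u-\varepsilon$ is the first coordinate of a vertex. By (2), (4) and (6), for $x$ near $u$,
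$$F(x,v)=\text{const}+\sum_i b_i\,\frac{x-e_i-\tau}{x-e_i-r_i},\qquad b_i>0,\quad x>e_i+r_i.$$
The nonconstant terms have three sources:

- A group at the preferred corner gives $e_i=0$ and $r_i=v$.
- An endpoint $\sigma_+$ gives $e_i=0$, with $r_i$ a score.
- An endpoint $\sigma_-$ gives $e_i=\varepsilon$, with $r_i$ a score.

A term of the last kind is nonincreasing in $x$, since $\varphi$ is nonincreasing after $\sigma_*$. Its derivative has the sign of $\tau-r_i$, so $r_i\ge\tau$. Consequently, $r_i<\tau$ implies $e_i=0$. Now
$$(x-\tau)^2\,\partial_xF(x,v)=\sum_i b_i(\tau-r_i)\Big(\frac{x-\tau}{x-e_i-r_i}\Big)^2 .$$
If $r_i<\tau$, the coefficient is positive and the ratio is positive and increasing. If $r_i>\tau$, the coefficient is negative and the ratio is positive and decreasing. The sum is therefore nondecreasing in $x$.

It vanishes at the interior maximum $x=u$. Hence $F(x,v)\ge F(u,v)$ for $x$ slightly above $u$, again contradicting our choice. ∎

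## C. Proof of Theorem 4.4

By Theorems 3.1 and 4.3, the algorithm is correct provided steps 2 and 3 maximize $F$ over their domains. The form of the classifier follows from Proposition 4.1, because a corner altered by clipping has its gain attained by a constant rule.

Binary search among the vertices locates a point relative to $\Gamma^a$ and finds $\sigma_\pm$. One evaluation of $F$ thus costs $O(G\log N)$ operations.

**Contact curves.** Take a translate of $\Gamma^b$, restricted to $\mathcal B$. Cut it at its endpoints and vertices, and wherever $u$ reaches or leaves a value in $U$, or $v$ a value in $V$. By monotonicity, this makes $O(N)$ cuts.

Also cut it at the endpoints of each component of its intersection with each other contact curve. Parametrizing by $u+v$ shows that only $O(m^a+m^b)$ pairs of pieces can meet when the other curve is a translate of $\Gamma^a$. Two pieces meet in a common subarc or in at most two points, found by solving a quadratic. Over all contact curves, this gives $O(GN)$ cuts.

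On each resulting open arc, both coordinates are constant or fractional-linear functions of one parameter, namely $u$, or $v$ on a vertical arc. The following remain fixed on the arc:

- which corner is preferred, and whether it is clipped in group $a$;
- whether each corner is interior to $\mathcal D^a$, on $\Gamma^a$, or outside $\mathcal D^a$;
- for groups governed by (6), the piece or vertex of $\Gamma^a$ containing each of $\sigma_\pm$, by the table in Appendix A.

Discard the arcs outside $\Omega$. On the others, the gain of a group governed by (6) is constant or equals $c_k+(s_k-\tau)\mu$ at one endpoint. By (2), it has degree at most one in the parameter. Groups at a clipped corner have constant gain. The set $I$ of groups at the unclipped preferred corner $(p,q)$ contributes
$$\frac{p-\tau}{p-q}\sum_{a\in I}w^a(\pi^a-q),$$
which has degree at most two. Thus $F$ has degree at most $G+1$, and the numerator of its derivative has degree at most $2G$.

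A maximizer inside the arc is a root of this numerator. If the numerator vanishes identically, any one point of the arc suffices. Identifying the terms of $F$ takes $O(G\log N)$ operations per arc.

**The grid.** We use the theorem of Aggarwal et al. (1987) in the following form. Suppose the difference between each row of an $n_1\times n_2$ matrix and any earlier row is nonincreasing along the columns. Then all row maxima can be found with $O(n_1+n_2)$ evaluations and operations. By Proposition 4.2, this applies to every regular block that meets $\Omega$.

At depth $j$ of the recursion, each axis is divided into at most $2^j$ disjoint ranges of $O(N/2^j)$ values. The blocks met by a monotone curve form a chain in the coordinatewise order, so there are at most $2^{j+1}$ of them. Hence $O(G2^j)$ blocks occur at depth $j$, and they require $O(GN)$ evaluations in total.

To test whether a rectangle meets a contact curve, it suffices to locate its upper-left and lower-right corners relative to that curve. Testing a block therefore costs $O(G\log N)$. There are $O(\log N)$ depths, giving $O(G^2N\log^2N)$ operations.

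**Bit complexity.** Grid points are rational and cut points have degree at most two. The functions on the arcs have rational coefficients of polynomial length. Isolating their critical points and comparing the resulting algebraic values takes polynomial time (Basu et al., 2006). The selection probabilities are rational functions of the winning $(u,v)$. ∎

## D. Proof of Theorem 4.5

Here $\tau=1/2$. Weights may be left unnormalized. Define the groups as follows.

- Group $1$ has scores $1,\frac14,0$ with probabilities $\frac2{15},\frac7{15},\frac25$. Thus $\pi^1=\frac14$ and $c^1_2=d^1_2=\frac1{10}$.
- Group $2$ has scores $\frac{39}{50},0$ and base rate $\frac35$.
- For $a\ge3$, choose distinct rationals $\xi_a\in(\frac25,\frac12)$. Group $a$ is an equal mixture of the distribution on $\{1,\xi_a\}$ with mean $\frac45$ and the distribution on $\{\xi_a,0\}$ with mean $\frac1{10}$.

Consider any $(\varepsilon,\delta)$-sufficient classifier and put $z:=p^1$. Since $p^2\ge\frac35$, we have $z\in[\frac{11}{20},1]$. By (1), $q^1\ge\frac3{20}-\frac1{100z-35}$. Every group therefore satisfies
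$$p^a\le u:=z+\tfrac1{20},\qquad q^a\ge v:=\tfrac1{10}-\tfrac1{100z-35}.$$
The gains of group $1$, group $2$ and the groups $a\ge3$ are at most, respectively,
$$\frac1{10}\cdot\frac{z-\frac12}{z-\frac14},\qquad \frac7{25}\cdot\frac{\frac35-v}{\frac{39}{50}-v},\qquad c^a_2\,\frac{u-\frac12}{u-\xi_a}.\tag{7}$$
The first bound follows from $z\mu\le\frac\mu4+\frac1{10}$. The second follows from $t\le\min\{\frac{39}{50}\mu,\frac35-v(1-\mu)\}$, and the third from $t\le\min\{u\mu,\xi_a\mu+c_2^a\}$. In each minimum the slopes lie on opposite sides of $\tau$, so the gain is largest where the lines cross.

At $z=\frac34$, soft thresholds attain these bounds with the pairs $(\frac34,\frac18)$, $(\frac{39}{50},\frac3{40})$ and $(\frac45,\frac1{10})$. Each is interior to a piece of its curve. The coordinates $\frac{39}{50}$ and $\frac1{10}$ lie strictly inside the window's intervals, and the others move with its sides. Thus all the bounds are simultaneously attainable for every $z$ near $\frac34$.

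The weighted sum of (7) has the form
$$\Phi(z)=\text{const}+\frac{w^2b_2}{z-r_2}-\sum_{a\ne2}\frac{w^ab_a}{z-r_a},$$
with positive rational $b_a$. The poles are $r_1=\frac14$, $r_2=\frac{57}{170}$ and, for $a\ge3$, $r_a=\xi_a-\frac1{20}>r_2$. Hence
$$(z-r_2)^2\Phi'(z)=\psi(z)-y,\qquad y:=w^2b_2,\qquad\psi(z):=\sum_{a\ne2}w^ab_a\Big(\frac{z-r_2}{z-r_a}\Big)^2 .$$
The terms with $a\ge3$ have strictly negative derivative on $[\frac{11}{20},1]$. Give them weight $1$, and choose a rational $w^1>0$ small enough that $\psi'<0$ on this interval.

For $y$ near $\psi(\frac34)$, the function $\Phi$ has a unique maximizer $z^*$, which is near $\frac34$ and solves $\psi(z^*)=y$. Every optimal classifier has $p^1=z^*$ and equality in (7). Its gain in group $1$ is positive, so $z^*$ is that group's actual PPV.

Write $\psi=f/g$ in lowest terms. It has $G-1$ double poles and is finite at infinity, so $f-yg$ has degree $2G-2$ in $z$. This polynomial is irreducible in $\mathbb Q[z,y]$, being linear in $y$ with coprime coefficients. Hilbert's irreducibility theorem (Lang, 1983, Chapter 9) implies that the rational $y$ at which it keeps its degree and stays irreducible are dense in $\mathbb R$. Choose such a $y$ near $\psi(\frac34)$ and set $w^2=y/b_2$. ∎

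## E. Proof of Theorem 5.1

We use two published results.

- **Fixed-dimensional real algebra** (Basu et al., 2006, Chapters 13–14). With a fixed total number of variables, one can list the realizable sign vectors of a family of rational polynomials, eliminate quantifiers, and find a point of a nonempty semialgebraic set. The time is polynomial in the formula size, the degrees and the coefficient lengths. The point is represented in a single number field of polynomial degree.
- **Algebraic linear programming** (Adler and Beling, 1994; Beling, 2001). A linear program over a real number field can be solved in time polynomial in its encoding length and the degree of the field.

**One group.** Let $Z^a$ be the polytope of achievable matrices $X_{ry}=P(R=r,Y=y\mid a)$. A linear functional $\langle\lambda,X\rangle$ is maximized by sending each score $s$ to a decision that maximizes $\langle\lambda_r,s\rangle$. This choice depends only on the signs of the forms $\langle\lambda_r-\lambda_{r'},s\rangle$. Enumerating their sign vectors gives a list containing all vertices of $Z^a$. Since the dimension is fixed, we obtain an inequality description of $Z^a$ in polynomial time.

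**Shared parameters.** For matrices $Q,B\in[0,1]^{K\times M}$, let $\mathcal K^a(Q,B)$ consist of the pairs $(X,e)$ with $X\in Z^a$ and
$$Q_{ry}\sum_{y'}X_{ry'}\le X_{ry}\le(Q_{ry}+\varepsilon_r)\sum_{y'}X_{ry'}\quad\text{for all }r,y,$$
$$\frac12\sum_{r,y}\Big|X_{ry}-\frac{P(y\mid a)}{P(y)}B_{ry}\Big|\le e\le1 .$$
Expanding the absolute values gives $2^{KM}$ linear inequalities. Thus $\mathcal K^a$ is a polytope in dimension $n:=KM+1$, with coefficients affine in $(Q,B)$. Using Minkowski sums, define the compact set
$$\Theta:=\Big\{(Q,B,E)\in[0,1]^{2KM+1}:(B,E)\in\sum_aw^a\mathcal K^a(Q,B)\Big\}.$$
Each point of $\Theta$ yields an $\boldsymbol\varepsilon$-sufficient classifier with $P(r,y)=B_{ry}$ and $\Delta_{\rm sep}\le E$. Conversely, every $\boldsymbol\varepsilon$-sufficient classifier yields a point with $E=\Delta_{\rm sep}$: take $Q_{ry}$ to be the smallest defined value of $P(y\mid r,a)$, or $0$ if $r$ is unused. We must therefore minimize $\langle\ell,B\rangle+\nu E$ over $\Theta$.

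**Describing $\Theta$.** By the separating hyperplane theorem, a point of the cube lies in $\Theta$ exactly when all the $\mathcal K^a$ are nonempty and, for every $\lambda\in\mathbb R^n$,
$$\langle\lambda,(B,E)\rangle\le\sum_aw^a\max_{x\in\mathcal K^a(Q,B)}\langle\lambda,x\rangle.\tag{8}$$
Every vertex of $\mathcal K^a$ solves a set $J$ of $n$ independent constraints with equality. By Cramer's rule it equals $f_J/g_J$, with $f_J$ and $g_J$ polynomial of bounded degree in $(Q,B)$. There are polynomially many sets $J$.

Collect the following polynomials: all $g_J$; the slack of each of the group's constraints at $f_J/g_J$, multiplied by $g_J$; and $\langle\lambda,f_Jg_{J'}-f_{J'}g_J\rangle$ for $J,J'$ in the same group. Their signs determine whether each $\mathcal K^a$ is nonempty and, if so, a maximizing vertex $J_a$.

List the polynomially many realizable sign vectors. On each one, either some $\mathcal K^a$ is empty, or multiplication by $\prod_ag_{J_a}^2>0$ turns (8) into one polynomial inequality of degree $O(G)$. This polynomial has polynomial encoding length, since the number of variables is fixed.

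We have described $\Theta$, and hence its set of minimizers, by a first-order formula of polynomial size in a fixed number of variables. The first cited result decides emptiness and finds a minimizer $(Q,B,E)$. With these values fixed, the probabilities $P(r\mid s,a)$ are found by a linear program, to which the second result applies. ∎

## F. Proof of Theorem 5.2

### F.1 Many Decisions

We reduce from Subset Product, which is NP-complete (Garey and Johnson, 1979, SP14). Given positive integers $h_1,\dots,h_n$ and $B$, it asks whether some subset has product $B$. Put $H:=\prod_ih_i$, assume $B\le H$, and let $\beta:=B^2/H$. The question is equivalent to whether $\prod_ih_i^{\pm1}=\beta$ for some choice of signs.

**Construction.** Divide $[0,1]$ into $2n$ equal closed cells with midpoints $z_j$. The *odds* of a point in a cell are its distance from the left end divided by its distance from the right end. Set $\alpha_{2i-1}:=h_i$ and $\alpha_{2i}:=1$. Let $z_j^-$ and $z_j^+$ be the points of cell $j$ with odds $1/\alpha_j$ and $\alpha_j$.

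Let $l_j$ lie halfway between the cell's left end and $z_j^-$, and let $r_j$ be its reflection about $z_j$. Put
$$\lambda_j:=\frac{z_j^--l_j}{r_j-l_j}\in(0,\tfrac12],\qquad\kappa:=\frac1{4n(1+H)},\qquad\eta:=\frac{\kappa^2}{4n}.$$
Both $l_j$ and $r_j$ are at least $\kappa$ from the cell's ends, and $\lambda_j(r_j-l_j)\ge\kappa$. We specify three groups by unnormalized masses.

- Group $1$ has mass $(1-\lambda_j)^2$ at $l_j$ and $\lambda_j(1-\lambda_j)$ at $r_j$, for every $j$.
- Group $2$ has these two masses exchanged.
- Group $3$ has mass $1$ at $0$, mass $2H$ at each interior cell boundary, and mass $2H-\beta$ at $1$.

Call groups $1$ and $2$ the *controls*, and let $\omega$ be their total mass. The decisions are the pairs $(j,b)\in[2n]\times\{0,1\}$, with loss $(z_j-Y)^2+\eta b$.

The expected squared term at score $s$ is $(z_j-s)^2+s(1-s)$. It is minimized exactly by the cells containing $s$. Let $L_0$ be the mass-weighted sum of these minima. We show that a sufficient classifier with unnormalized loss at most
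$$L^*:=L_0+\eta(\omega-2n)$$
exists exactly when the Subset Product instance is solvable.

**Capacity of a decision.** Fix a sufficient classifier. Let $o_j$ be the control mass sent to $(j,0)$ from outside cell $j$. We claim that the control mass sent there from inside the cell is at most $1+o_j/\kappa$. Moreover, if $o_j=0$, equality requires the decision's predictive value to be $z_j^-$ or $z_j^+$.

Assume the decision is used, and drop the index $j$ from $l,r,\lambda$. Let $z$ be its common predictive value and put $\theta:=(z-l)/(r-l)$. Suppose a control sends it masses $x$ from $l$, $y$ from $r$, and $o$ from other cells. Sufficiency gives
$$|y-\theta(x+y)|\le\frac{o}{r-l}.$$
This remains true after moving $\theta$ to the nearest point of $[0,1]$. Hence
$$\theta(x+y)\le y+\frac o{r-l},\qquad(1-\theta)(x+y)\le x+\frac o{r-l}.$$
If $\theta\le\lambda$, apply the second inequality to both controls. If $\lambda\le\theta\le1-\lambda$, apply the first to group $1$ and the second to group $2$. If $\theta\ge1-\lambda$, apply the first to both.

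We always divide by at least $\lambda$, so the error terms total at most $o_j/\kappa$. The main terms total at most
$$\frac{1-\lambda}{1-\theta},\qquad\frac{\lambda(1-\lambda)}{\theta(1-\theta)},\qquad\frac{1-\lambda}{\theta},$$
respectively. Each is at most $1$ on its range, with equality only for $\theta\in\{\lambda,1-\lambda\}$. This proves the claim.

**Soundness.** Each unit of control mass sent to a wrong cell adds at least $\kappa/n$ to the squared loss. By the claim, decision $(j,0)$ receives total control mass at most $1+2o_j/\kappa$. The loss is therefore at least
$$L_0+\frac\kappa n\sum_jo_j+\eta\Big(\omega-2n-\frac2\kappa\sum_jo_j\Big)=L^*+\frac\kappa{2n}\sum_jo_j .$$
If the loss is at most $L^*$, all these estimates are tight. Then every score is sent to a cell containing it, group $3$ uses only decisions $(j,0)$, and the predictive value of $(j,0)$ has odds $\rho_j\in\{\alpha_j,1/\alpha_j\}$.

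Let $x_j,y_j$ be the masses that group $3$ sends to $(j,0)$ from the left and right ends of cell $j$. Sufficiency and conservation of mass give
$$x_1=1,\qquad y_j=\rho_jx_j,\qquad x_{j+1}=2H-y_j,\qquad y_{2n}=2H-\beta.\tag{9}$$
Since $\rho_{2i}=1$, induction yields $y_{2i}=2H-\prod_{k\le i}\rho_{2k-1}$. Thus $\prod_i\rho_{2i-1}=\beta$, which solves the instance.

**Completeness.** Given a solution, choose the odds $\rho_j$ accordingly and route group $3$ by (9). All masses are positive, because every partial product lies in $(0,H]$.

If the chosen point in cell $j$ is $z_j^-$, group $1$ sends all its mass in that cell to $(j,0)$. Group $2$ sends there its mass at $l_j$, together with mass $\lambda_j^2$ from $r_j$. Both have mean score $z_j^-$, and together they send mass $1$. The remainder of group $2$ in that cell goes to $(j,1)$, which no other group uses. The case $z_j^+$ is symmetric.

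This classifier is sufficient and has loss $L^*$. All numbers in the construction have polynomial length.

### F.2 Many Labels

We reduce from Independent Set, encoding edges as coordinates as in the cube-covering reduction of Megiddo (1990). Orient the $m\ge1$ edges of a graph arbitrarily. Let $\chi_{ae}$ be $1$ if vertex $a$ is the head of edge $e$, $-1$ if it is the tail, and $0$ otherwise.

Use $2m$ labels $(e,\pm)$ and one equally weighted group per vertex. Group $a$ has the single score
$$s^a_{(e,\pm)}:=\frac{1\pm\chi_{ae}}{2m}.$$
Two scores are at sup-distance $1/m$ if the vertices are adjacent, and at most $1/(2m)$ otherwise. Take decisions $\{0,1\}$, tolerances $\varepsilon_0=1$ and $\varepsilon_1=1/(2m)$, and loss $\mathbf 1\{R=0\}$.

In group $a$, the label distribution given either decision is $s^a$. A classifier is therefore $\boldsymbol\varepsilon$-sufficient exactly when the groups with positive selection rate form an independent set. Loss at most $1-k/G$ is attainable exactly when the graph has an independent set of size $k$. ∎
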